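# Oracle Inequalities for the Vicinal Risk Minimization Principle: Competing with Every Vicinal Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Vicinal risk minimization (VRM) trains on randomly perturbed samples, and its generalization depends on the law of the perturbation. We show that this law can be chosen from the data so as to compete with all laws at once. Suppose that the perturbations range over a box of $e^D$ commuting transformations that preserve a class of bounded losses. For every data distribution, our choice has generalization error at most $\widetilde O(D)$ times that of the best vicinal function, plus $\widetilde O(D/\sqrt N)$. Its error is also at most a constant times that of empirical risk minimization, plus $O(1/\sqrt N)$. The standard selection argument leaves a remainder that is exponential in $D$. We prove that the factor $D$ is optimal up to logarithms, and that it disappears for the total variation distance. In particular, a data-driven kernel density estimate matches, up to logarithms and a parametric remainder, the $L_1$ error of the best nonnegative kernel of arbitrary shape. A weaker inequality holds for every finite group of transformations.

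**Keywords:** vicinal risk minimization, oracle inequality, data augmentation, kernel selection, statistical learning theory

## 1. Introduction

Let $P$ be an unknown distribution on a space $\mathcal Z$ of input–output pairs. Composing the predictors with a bounded loss gives a class $\mathcal F$ of functions $f:\mathcal Z\to[0,1]$, and the learner seeks a member with small expected risk $\mathrm Rf=\int f\,dP$. Given $N\ge3$ independent samples $z_1,\dots,z_N$ with empirical distribution $P_N$, empirical risk minimization (ERM) minimizes $\int f\,dP_N$. For a signed measure $\mu$, write

$$\|\mu\|=\sup_{f\in\mathcal F}\Big|\int f\,d\mu\Big|.$$

The classical theory of ERM bounds $\|P_N-P\|$ by the complexity of $\mathcal F$.

### 1.1 Vicinal Risk Minimization Principle

Vapnik (1999) and Chapelle et al. (2001) proposed to spread each sample over a vicinity before minimizing. We consider vicinities generated by a group $\Gamma$ acting on $\mathcal Z$. A **vicinal function** is a probability distribution $V$ on $\Gamma$. We write $V\mu$ for the law of $s\cdot z$ when $s\sim V$ and $z\sim\mu$ are independent, and extend this notation bilinearly to signed measures. VRM minimizes

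$$\mathrm R_\nu f=\int f\,d(VP_N)=\frac1N\sum_{i=1}^N\mathbb E_{s\sim V}f(s\cdot z_i).$$

Translations of the input give Gaussian vicinities, uniform vicinities and all other forms of additive noise. Other groups give other forms of data augmentation (Chen et al., 2020). The point mass $I$ at the identity gives ERM.

We assume throughout that $\mathcal F$ is **invariant**: if $f\in\mathcal F$ and $s\in\Gamma$, then $z\mapsto f(s\cdot z)$ belongs to $\mathcal F$. For translations, this holds for halfspaces, Lipschitz predictors, stationary kernel machines, and neural networks with free first-layer biases.

The generalization error of $V$ is

$$\mathcal E_N(V)=\mathbb E\sup_{f\in\mathcal F}|\mathrm Rf-\mathrm R_\nu f|=\mathbb E\|VP_N-P\|.$$

A minimizer of $\mathrm R_\nu$ has expected excess risk at most $2\mathcal E_N(V)$.

The original case for VRM is that either of two conditions should suffice:

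- **(C1)** the class $\mathcal F$ has low complexity;
- **(C2)** the vicinal distribution $VP_N$ is close to $P$.

Zhang, Hsieh and Tao (2018) studied this claim through bounds consisting of a complexity term and a bias term $\Omega_\nu$. They proposed the latter as a criterion for whether a vicinal function is suitable. Its two-sided version is

$$\Omega(V)=\|VP-P\|.$$

Since $\Omega(V)$ depends on the unknown $P$, such bounds do not tell the learner which $V$ to use.

### 1.2 Oracle Inequalities for VRM

Unless stated otherwise, $\Gamma$ is an abelian group generated by $g_1,\dots,g_d$. For integers $B_i\ge1$, put

$$S=\{g_1^{a_1}\cdots g_d^{a_d}:|a_i|\le B_i\},\qquad D=\sum_{i=1}^d\log(2B_i+1).$$

Then $d\le D$ and $|S|\le e^D$. For translations on a grid, $D$ is proportional to the number of bits needed to write one shift. Let $\mathcal V$ be the set of *all* probability distributions on $S$, and let

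$$\mathcal E_N^*=\min_{V\in\mathcal V}\mathcal E_N(V).$$

This is the error of an oracle that knows $P$ and designs the vicinal function for it. The oracle may exploit smoothness in unknown directions, hidden periodicities, and approximate symmetries. We ask whether the learner can do nearly as well.

The closest earlier work concerns kernel selection. Devroye and Lugosi (1996, 2001) and Goldenshluger and Lepski (2011) obtained oracle inequalities in $L_1$ and $L_p$ for families of controlled complexity, such as the rescalings of a fixed kernel. Applying the selection method of Devroye and Lugosi to a net of $\mathcal V$ leaves a remainder of order $\sqrt{|S|\log N/N}$. This is vacuous already on a one-dimensional grid with $N$ points.

Much larger families have been treated for particular losses by Fourier methods. Watson and Leadbetter (1963) identified the optimal kernel in $L_2$, and Rigollet (2006) mimicked a monotone $L_2$ oracle. Juditsky and Nemirovski (2009) adapted to unknown well-spread filters in signal denoising. We know of no inequality that competes with all nonnegative kernels in $L_1$, or for a general class $\mathcal F$. On the negative side, Devroye and Lugosi (2000) showed that arbitrary location-dependent bandwidths cannot be tuned.

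### 1.3 Overview of Main Results

We construct a data-dependent $\widehat V\in\mathcal V$ such that, for every $P$,

$$\mathbb E\|\widehat VP_N-P\|\le CD\log^5N\,\big(\mathcal E_N^*+N^{-1/2}\big).$$

The same $\widehat V$ is never much worse than ERM (Theorem 6). So one procedure succeeds under (C1), and also succeeds if (C2) holds accurately enough for *some* vicinal function, which need not be known. The factor $D$ cannot be improved by more than a power of $\log N$ (Theorem 10). For the total variation distance, the factor in front of $\mathcal E_N^*$ is a power of $\log N$ alone (Theorem 7). These upper bounds extend to continuous noise on $\mathbb R^d$ (Corollary 8). A weaker bound holds without commutativity (Theorem 9).

The proof does not approximate the vicinal functions, of which there are too many. It covers $\mathcal V$ by $\exp(\widetilde O(D^2))$ cells. If $V$ has small bias, then every member of its cell has small bias after a fixed polynomial correction. Within a cell, commutativity lets us select without a union bound. Only the choice of the cell has a statistical cost.

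Section 2 introduces the relaxation time of a vicinal function, and Section 3 constructs the cells. Section 4 states the main results and Section 5 concludes. Appendix A contains three auxiliary inequalities, and Appendix B contains the remaining proofs.

**Conventions.** The symbols $C,c$ denote positive absolute constants. Products of measures on $\Gamma$ are convolutions, and a group element is identified with its point mass. We write $\|\mu\|_1$ for the total mass of $|\mu|$. As usual, suprema over $\mathcal F$ and the associated selections are assumed measurable. Invariance gives

$$\|W\mu\|\le\|W\|_1\|\mu\|,\qquad \|\mu\|\le\|\mu\|_1,\qquad \Omega(VV')\le\Omega(V)+\Omega(V')\tag{1}$$

for signed $W$ and probability distributions $V,V'$.

## 2. Relaxation Times of Vicinal Functions

Fix

$$k=\lceil\log_2N\rceil,\qquad \delta=\frac1{1200k^2}.$$

In Sections 2 and 3 we assume $D\le\sqrt N$. For a function $\psi$ on $S$, write $\psi(V)=\sum_sV(s)\psi(s)$. For a probability distribution $A$ on $\Gamma$, let

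$$h_A(s)=\sum_{x\in\Gamma}\Big(\sqrt{(sA)(x)}-\sqrt{A(x)}\Big)^2 .$$

The Cauchy–Schwarz inequality gives

$$\|sA-A\|_1\le2\sqrt{h_A(s)}.\tag{2}$$

**Definition 1 (Relaxation Time).** For $V\in\mathcal V$ and $j\ge0$, let $A_j=\big(\frac{I+V}2\big)^jV$. The relaxation time of $V$ is

$$\tau(V)=\min\{j+1:\ h_{A_j}(V)\le\delta\}.$$

Thus $\tau(V)$ counts how many perturbations must accumulate before one more is hard to detect.

**Theorem 2.** *Let $V\in\mathcal V$.*

*(i) We always have $\tau(V)\le CDk^3$.*

*(ii) There is an absolute constant $c_0>0$ with the following property. If $\|(I-V)VQ\|_1\le c_0k^{-8}$ for some probability distribution $Q$ on $\Gamma$ with at most $N$ atoms, then $\tau(V)\le Ck^3$.*

Part (i) is the source of the factor $D$ in our main inequality. Part (ii) applies whenever $VP_N$ estimates $P$ accurately in total variation.

## 3. Cells of Vicinal Functions

**Definition 3 (Cell).** Let $\psi:S\to[0,\infty)$ vanish at the identity. Its cell is the nonempty compact set

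$$\mathcal V_\psi=\{W\in\mathcal V:\psi(W)\le4\delta\}.$$

**Theorem 4.** *There is a set $\Psi$ of such functions, independent of $P$ and $\mathcal F$, with $\log|\Psi|\le CD^2k^3$ and the following property. For each $V\in\mathcal V$ there is $\psi\in\Psi$ such that $V\in\mathcal V_\psi$ and, with $A=A_{\tau(V)-1}$,*

$$\|(I-W)A\|_1\le\frac1{2ek}\qquad\text{for all }W\in\mathcal V_\psi.\tag{3}$$

The accuracy in (3) is only logarithmic in $N$. We amplify it with the polynomials

$$p(x)=\binom{2k}{k}^{-1}\sum_{j=-k}^k(-1)^j\binom{2k}{k+j}x^{j^2},\qquad q(x)=1-p(x).\tag{4}$$

The signed measure $q(W)$ is a bias-corrected version of $W$.

Let $n=\lceil N/2\rceil$, and let $P_n$ be the empirical distribution of the first $n$ samples. For each cell, define

$$\rho_\psi(\mu)=\sup_{W\in\mathcal V_\psi}\|p(W)\mu\|,\qquad W_\psi\in\mathop{\arg\min}_{W\in\mathcal V_\psi}\rho_\psi\big(q(W)P_n\big),\qquad Q_\psi=q(W_\psi)P_n .$$

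The seminorm $\rho_\psi$ measures roughness, so $Q_\psi$ is the smoothest corrected estimate that the cell offers.

**Proposition 5.** *If $\psi$ is associated with $V$ by Theorem 4, then for every realization of the samples,*

$$\|Q_\psi-P\|\le12k^2\tau(V)\Omega(V)+8k\|V(P_n-P)\|+\frac{12k}N .$$

Although $W_\psi$ is chosen from a very large set, only the fluctuation of the single vicinal function $V$ enters this bound.

## 4. Main Results

We first state the oracle inequalities and then examine which of their features are necessary.

### 4.1 Choosing the Vicinal Function from the Data

If $D>\sqrt N$, put $\widehat V=I$. Otherwise proceed in three steps.

1. From the first $n$ samples, form the candidates $P_n$ and $Q_\psi$ for $\psi\in\Psi$.
2. Use the remaining samples to select one candidate $\widetilde P$, by the rule of Lemma 15.
3. Choose $\widehat V\in\arg\min_{V\in\mathcal V}\|VP_N-\widetilde P\|$.

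The output is a probability distribution, so the learner then runs ordinary VRM on all $N$ samples.

**Theorem 6.** *For every invariant class $\mathcal F$ and every distribution $P$,*

$$\mathbb E\|\widehat VP_N-P\|\le13\,\mathcal E_N(I)+\frac C{\sqrt N}\tag{5}$$

*and*

$$\mathbb E\|\widehat VP_N-P\|\le C\inf_{V\in\mathcal V}\Big\{\tau(V)\Omega(V)\log^2N+\mathcal E_N(V)\log N\Big\}+\frac{CD\log^2N}{\sqrt N}.\tag{6}$$

*In particular,*

$$\mathbb E\|\widehat VP_N-P\|\le CD\log^5N\cdot\mathcal E_N^*+\frac{CD\log^2N}{\sqrt N}.\tag{7}$$

No assumption is made on $P$ or on the complexity of $\mathcal F$. For the largest possible class, the multiplicative factor does not depend on $D$.

**Theorem 7.** *Let $\Gamma$ act on the first coordinate of $\mathcal Z=\Gamma\times\mathcal Y$, and let $\mathcal F$ contain all measurable functions into $[0,1]$. Then, for every $P$,*

$$\mathbb E\|\widehat VP_N-P\|\le C\log^8N\cdot\mathcal E_N^*+\frac{CD\log^2N}{\sqrt N}.\tag{8}$$

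We next pass to continuous noise. For $\Lambda\ge2$, let $\mathcal K_\Lambda$ be the set of all probability densities $V$ on $\mathbb R^d$ such that

$$\int|u|V(u)\,du\le\Lambda,\qquad\int|V(u+s)-V(u)|\,du\le\Lambda|s|\quad\text{for all }s\in\mathbb R^d .$$

These conditions limit only the range and the resolution of the noise. Its shape is arbitrary, and $\Lambda$ will enter only through its logarithm.

**Corollary 8.** *Let $\mathcal Z=\mathbb R^d\times\mathcal Y$, and let $\mathcal F$ be invariant under translations of the input. Put $D=d\log(d\Lambda N)$ and $\mathcal E_N^*=\inf_{V\in\mathcal K_\Lambda}\mathcal E_N(V)$. There is a data-dependent probability distribution $\widehat V$ on $\mathbb R^d$ that satisfies (5) and (7) for every $P$. If $\mathcal F$ contains all measurable functions into $[0,1]$, it also satisfies (8).*

When $\mathcal Y$ is a single point, the last statement is an $L_1$ oracle inequality for kernel density estimation over all kernels in $\mathcal K_\Lambda$.

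For transformations that do not commute, such as permutations of the coordinates, we obtain a weaker bound. It is still polynomial in the logarithm of the size of the group.

**Theorem 9.** *Let $\Gamma$ be any finite group with at least three elements. Put $S=\Gamma$ and $D=\log|\Gamma|$. For every invariant $\mathcal F$ there is a data-dependent $\widehat V\in\mathcal V$ that, for every $P$, satisfies (5) and*

$$\mathbb E\|\widehat VP_N-P\|\le C(D^4\mathcal E_N^*)^{1/12}+C(D^2/N)^{1/4}.$$

### 4.2 Analysis of the Factor $D$

We return to abelian groups. For general classes, the factor $D$ in (7) cannot be moved into the remainder, whatever estimator is used.

**Theorem 10.** *Let $\Gamma$ act on $\mathcal Z=\Gamma$, and put $\lambda=\log|S|$. Suppose that $C_1\log N\le\lambda\le N^{1/4}$, where $C_1$ is a sufficiently large absolute constant. There are an invariant class $\mathcal F$ and a finite family of distributions such that:*

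*(i) every member of the family has $\mathcal E_N^*\le C\log N/\lambda$;*

*(ii) every estimator $\widehat P$, possibly randomized, has $\mathbb E\|\widehat P-P\|\ge1/4$ for some member $P$.*

For $\Gamma=\mathbb Z^d$ with its standard generators, we have $\lambda=D$. In the stated range, an inequality of the form $\mathbb E\|\widehat P-P\|\le\kappa\,\mathcal E_N^*+1/8$ therefore requires $\kappa\ge cD/\log N$. Together with (7), this determines the price of not knowing the vicinal function up to powers of $\log N$.

**Remark 11.** The choice of $\widehat V$ must depend on $\mathcal F$. The following argument is of the kind used by Devroye and Györfi (1990); see also Bickel and Ritov (2003).

Let a group of order $2N^3$ act on itself, and consider a rule that outputs a distribution $\widehat P$ without looking at $\mathcal F$. Compare two problems.

- The distribution is the uniform law $U$, and $\mathcal F$ contains all functions into $[0,1]$. Here $\mathcal E_N^*=0$.
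- The distribution is uniform on a set $E$ of size $N^3$, and $\mathcal F$ consists of the translates of $\mathbf 1_E$. Here $\mathcal E_N(I)\le C\sqrt{\log N/N}$.

If $E$ is uniformly random, the two laws of the sample agree conditionally on there being no repeated point. Their total variation distance is therefore at most $1/N$. Also $1-\widehat P(E)\ge\frac12-\frac12\|\widehat P-U\|_1$. Hence, for some $E$, the expected errors of the rule in the two problems sum to at least $1/2-1/N$.

**Remark 12.** The pilot estimate $\widetilde P$ can be used to examine any proposed vicinal distribution $P_\nu$, including that of mixup (Zhang, Cisse, Dauphin and Lopez-Paz, 2018). Simultaneously for all $P_\nu$, the observable quantity $\|P_\nu-\widetilde P\|$ is within $\|\widetilde P-P\|$ of the true generalization gap $\|P_\nu-P\|$. The proof of Theorem 6 bounds $\mathbb E\|\widetilde P-P\|$ by the right-hand side of (7).

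## 5. Conclusion

We have shown that the vicinal function in VRM need not be known, or even restricted to a parametric family. For commuting perturbations, one data-driven choice competes with ERM and with every vicinal function. The price is linear in $D$ up to logarithms, and this is optimal. In total variation, the multiplicative price is only logarithmic in $N$. The two conditions originally offered for VRM thus hold in an adaptive form, provided that the selection rule uses the loss class.

The results have several limits. The procedure enumerates the cells and is not computationally efficient. The powers of $\log N$ have not been optimized. The oracle is measured by its uniform generalization error, which may exceed its excess risk. Finally, we do not know whether Theorem 9 can be made linear in $\mathcal E_N^*$.

## Appendix A. Useful Inequalities

### A.1 An Entropy Inequality for Random Walks

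Slow entropy growth forces a random walk to be nearly invariant. This principle goes back to Kaimanovich and Vershik (1983), with quantitative forms in Erschler and Karlsson (2010) and Benjamini et al. (2015). We need a truncated version.

**Lemma 13.** *Let $V$ be a finitely supported distribution on any group, and let $L=(I+V)/2$. Let $X_0\sim V$ and $X_{j+1}=s_jX_j$, with independent steps $s_j\sim L$, so that $X_j\sim A_j$. Put $\ell_j=-\log A_j(X_j)$. For every integer $t\ge1$,*

$$\min_{0\le j<t}h_{A_j}(V)\le\frac4t\,\mathbb E\min\{\ell_t-\ell_0,\,2t\}\le\frac4t\log|\operatorname{supp}A_t| .$$

**Proof.** Put $u_j=\sum_sL(s)\|\sqrt{sA_j}-\sqrt{A_{j+1}}\|_2^2$. The triangle inequality gives

$$h_{A_j}(V)\le2\sum_sV(s)\|\sqrt{sA_j}-\sqrt{A_{j+1}}\|_2^2+2\|\sqrt{A_j}-\sqrt{A_{j+1}}\|_2^2=4u_j .$$

Expanding the square shows that $u_j=2\,\mathbb E\big[1-e^{-(\ell_{j+1}-\ell_j)/2}\big]$. Since $2(1-e^{-x/2})\le\min\{x,2\}$ for all real $x$, summing over $j<t$ proves the first inequality. The second holds because $\ell_0\ge0$ and $\mathbb E\ell_t$ is the entropy of $A_t$. ∎

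### A.2 Polynomial Inequalities

Polynomials with small coefficients and a zero of high order at $1$ were studied by Borwein, Erdélyi and Kós (1999). The use of square nodes also appears in Špalek (2008). For a polynomial, $\|\cdot\|_1$ denotes the sum of the absolute values of its coefficients.

**Lemma 14.** *Put $r=2\sqrt k$. The polynomials in (4) satisfy $q(0)=0$ and $\|p\|_1,\|q\|_1\le r$. Moreover, $p(x)=(1-x)^kp_1(x)$ for a polynomial $p_1$ with $\|p_1\|_1\le r(ek)^k$.*

**Proof.** We have $p(0)=1$ and $\|p\|_1=4^k/\binom{2k}k\le2\sqrt k$. This gives the first assertions.

For $i<k$, the derivative $p^{(i)}(1)$ is a multiple of the $2k$-th finite difference of a polynomial in $j$ of degree $2i$. It therefore vanishes, and $(1-x)^k$ divides $p$.

The quotient $p_1=p\cdot(1-x)^{-k}$ has degree $k^2-k$. Only terms up to that degree in the series of $(1-x)^{-k}$ contribute, so

$$\|p_1\|_1\le r\sum_{i=0}^{k^2-k}\binom{i+k-1}{k-1}=r\binom{k^2}{k}\le r(ek)^k.\qquad∎$$

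### A.3 A Selection Inequality

The following is a weighted form of the minimum distance method of Yatracos (1985) and Devroye and Lugosi (2001).

**Lemma 15.** *Let $Q_i$ be finitely many fixed signed measures, with weights $w_i\ge1$ such that $\sum_ie^{-w_i}\le1$. From $m$ independent samples of $P$, one can select an index $\hat\imath$ such that*

$$\mathbb E\|Q_{\hat\imath}-P\|\le\min_i\big\{3\|Q_i-P\|+7\sqrt{w_i/m}\big\}.$$

**Proof.** Let $P'$ be the empirical distribution of these samples, and put $\epsilon_i=\sqrt{w_i/m}$. Choose $f_{ij}=f_{ji}\in\mathcal F$ with $|\int f_{ij}\,d(Q_i-Q_j)|\ge\|Q_i-Q_j\|-1/m$. Put

$$\Delta_i=\max_j\Big\{\Big|\int f_{ij}\,d(Q_i-P')\Big|-\epsilon_j\Big\},$$

and let $\hat\imath$ minimize $\Delta_i+\epsilon_i$. For any fixed $i$,

$$\|Q_i-Q_{\hat\imath}\|\le\tfrac1m+(\Delta_i+\epsilon_{\hat\imath})+(\Delta_{\hat\imath}+\epsilon_i)\le\tfrac1m+2(\Delta_i+\epsilon_i).$$

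Also $\Delta_i\le\|Q_i-P\|+Z$, where $Z=\max_j\big(|\int f_{ij}\,d(P'-P)|-\epsilon_j\big)_+$. Hoeffding's inequality gives

$$\mathbb P\{Z>u\}\le\sum_j2e^{-2m(\epsilon_j+u)^2}\le2e^{-2mu^2},$$

so $\mathbb EZ\le2/\sqrt m$. The triangle inequality now gives the result. ∎

## Appendix B. Proofs of Main Results

### B.1 Proof of Theorem 2

**(i)** The support of $A_t$ lies in the box with parameters $(t+1)B_i$. Hence

$$\log|\operatorname{supp}A_t|\le D+d\log(t+1)\le D\log\big(e(t+1)\big).$$

Since $D\le\sqrt N$, the bound in Lemma 13 is at most $\delta$ for $t=\lceil CDk^3\rceil$ with $C$ large enough.

**(ii)** Put

$$\gamma=\frac\delta{32},\qquad J=\Big\lceil\frac1\gamma\log\frac4\gamma\Big\rceil,\qquad w=\log\frac{4JN}\gamma,\qquad t=\Big\lceil\frac{8w}\delta\Big\rceil .$$

Then $J\le Ck^3$, $w\le Ck$ and $t\le Ck^3$. We may therefore fix $c_0$ so that $J(t+1)c_0k^{-8}\le\gamma/2$.

Use the notation of Lemma 13. Let $v$ be the smallest number with $\mathbb P\{\ell_0\le v\}\ge\gamma$, so that $\mathbb P\{\ell_0<v\}\le\gamma$. The set

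$$E=\{sz:\ V(s)\ge e^{-v},\ z\in\operatorname{supp}Q\}$$

has at most $Ne^v$ elements, and $(VQ)(E)\ge\gamma$.

The measure $A_t^JQ$ is obtained from $VQ$ by applying at most $J(t+1)$ factors, each equal to $V$ or $(I+V)/2$. Each factor moves $VQ$ by at most $c_0k^{-8}$ in $\|\cdot\|_1$. Telescoping gives

$$(A_t^JQ)(E)\ge\gamma/2 .$$

Let $Y_1,\dots,Y_J\sim A_t$ and $z\sim Q$ be independent. Conditionally on all variables except $Y_i$, at most $|E|$ values of $Y_i$ put $Y_1\cdots Y_Jz$ in $E$. Thus

$$\mathbb P\{Y_1\cdots Y_Jz\in E,\ A_t(Y_i)<e^{-v-w}\}\le Ne^{-w}=\frac\gamma{4J}.$$

A union bound over $i$ yields $\gamma/2\le\mathbb P\{\ell_t\le v+w\}^J+\gamma/4$. Therefore

$$\mathbb P\{\ell_t\le v+w\}\ge(\gamma/4)^{1/J}\ge1-\gamma ,$$

and so $\mathbb P\{\ell_t-\ell_0>w\}\le2\gamma$. Lemma 13 now gives

$$\min_{j<t}h_{A_j}(V)\le\frac{4w}t+16\gamma\le\delta.\qquad∎$$

### B.2 Proof of Theorem 4

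We approximate $h_A$ by sampling from its Fourier representation. This is Maurey's empirical method, as used by Rahimi and Recht (2007) for kernels and by Croot, Łaba and Sisask (2013) for almost-periods.

A character $\chi$ of $\Gamma$ is determined by $\chi(g_1),\dots,\chi(g_d)$. Divide the $i$-th unit circle into $\lceil8\pi dB_i/\delta\rceil$ equal arcs. From each product of arcs that contains a character, choose one. This gives a set $\Xi$ with $\log|\Xi|\le CDk$ such that every character is within $\delta/4$ of a member of $\Xi$, uniformly on $S$.

Let $m=\lceil16D/\delta\rceil$, and let $\Psi$ consist of the functions

$$\psi(s)=\frac1m\sum_{j=1}^m|1-\chi_j(s)|^2,\qquad\chi_1,\dots,\chi_m\in\Xi .$$

Then $\log|\Psi|\le CD^2k^3$.

Fix $V$ and put $A=A_{\tau(V)-1}$, so that $h_A(V)\le\delta$. By Plancherel's theorem,

$$h_A(s)=\int|1-\chi(s)|^2\,d\mu(\chi),$$

where $d\mu=|\widehat{\sqrt A}(\chi)|^2d\chi$ is a probability measure on the dual group. Draw $m$ independent characters from $\mu$, round them to $\Xi$, and form $\psi\in\Psi$. Since $|1-\chi(s)|^2=2-2\operatorname{Re}\chi(s)$, the mean $\bar\psi(s)=\mathbb E\psi(s)$ is within $\delta/2$ of $h_A(s)$ on $S$.

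A random variable $Y\in[0,1]$ satisfies $\mathbb Ee^Y\le e^{2\mathbb EY}$ and $\mathbb Ee^{-Y}\le e^{-\mathbb EY/2}$. Apply these bounds to $Y=|1-\chi_j(s)|^2/4$. By Markov's inequality, each of the events

$$\psi(s)>2\bar\psi(s)+\delta,\qquad\bar\psi(s)>2\psi(s)+\delta$$

has probability at most $e^{-m\delta/8}\le e^{-2D}$. Since $2|S|e^{-2D}<1$, some $\psi\in\Psi$ satisfies

$$\psi\le2h_A+2\delta\quad\text{and}\quad h_A\le2\psi+2\delta\qquad\text{on }S .$$

The first inequality gives $V\in\mathcal V_\psi$. The second gives $h_A(W)\le10\delta$ for all $W\in\mathcal V_\psi$. By (2) and Jensen's inequality,

$$\|(I-W)A\|_1\le2\sqrt{10\delta}\le\frac1{2ek}.\qquad∎$$

### B.3 Proof of Proposition 5

We first bound $\beta=\rho_\psi(P)$. Let $A=A_{\tau(V)-1}$ and $W\in\mathcal V_\psi$. Since convolutions commute,

$$p(W)P=p(W)(I-A^k)P+p_1(W)\big((I-W)A\big)^kP .$$

By (1), $\Omega(A^k)\le k\tau(V)\Omega(V)$. Lemma 14 and (3) therefore give

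$$\beta\le rk\,\tau(V)\Omega(V)+r2^{-k}.\tag{9}$$

Put $\xi=\|V(P_n-P)\|$. Because $q(0)=0$, we have $\|q(V)(P_n-P)\|\le r\xi$. For $W\in\mathcal V_\psi$,

$$p(W)q(V)P_n=q(V)p(W)P+p(W)q(V)(P_n-P).$$

As $V\in\mathcal V_\psi$, the choice of $W_\psi$ yields

$$\rho_\psi(Q_\psi)\le\rho_\psi\big(q(V)P_n\big)\le r\beta+r^2\xi .$$

We now smooth twice and exchange the order of smoothing, following the idea of Goldenshluger and Lepski (2011). From $p+q=1$,

$$Q_\psi-P=p(V)Q_\psi+q(W_\psi)q(V)(P_n-P)-q(W_\psi)p(V)P-p(W_\psi)P .$$

The four terms have norms at most $r\beta+r^2\xi$, $r^2\xi$, $r\beta$ and $\beta$, respectively. Hence $\|Q_\psi-P\|\le3r\beta+2r^2\xi$. Substituting (9), $r^2=4k$ and $2^{-k}\le1/N$ gives the claim. ∎

### B.4 Proof of Theorem 6

If $D>\sqrt N$, then (5) is immediate and the right-hand sides of (6) and (7) exceed one. Assume $D\le\sqrt N$.

Jensen's inequality gives $\Omega(V)\le\mathcal E_N(V)$. Also, $n(P_n-P)$ is the conditional expectation of $N(P_N-P)$ given the first $n$ samples. Therefore

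$$\mathbb E\|V(P_n-P)\|\le2\,\mathbb E\|V(P_N-P)\|\le4\mathcal E_N(V),\qquad\mathbb E\|P_n-P\|\le2\mathcal E_N(I).\tag{10}$$

Apply Lemma 15 conditionally on the first $n$ samples, with $m=N-n\ge N/3$. Give weight $1$ to $P_n$ and weight $1+\log|\Psi|$ to each $Q_\psi$. The candidate $P_n$ gives

$$\mathbb E\|\widetilde P-P\|\le6\mathcal E_N(I)+C/\sqrt N .$$

For each $V\in\mathcal V$, Theorem 4, Proposition 5 and (10) give

$$\mathbb E\|\widetilde P-P\|\le Ck^2\tau(V)\Omega(V)+Ck\,\mathcal E_N(V)+CDk^{3/2}/\sqrt N .$$

By the definition of $\widehat V$, every $V\in\mathcal V$ satisfies

$$\|\widehat VP_N-P\|\le\|VP_N-P\|+2\|\widetilde P-P\|.\tag{11}$$

These bounds prove (5) and (6). Theorem 2(i) then gives (7). ∎

### B.5 Proof of Theorem 7

Let $V$ attain $\epsilon=\mathcal E_N^*$. The left-hand side of (8) is at most one, so we may assume $D\le\sqrt N$ and $6\epsilon\le c_0k^{-8}$.

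For this class, $\|\mu\|_1=2\|\mu\|$ whenever $\mu$ has total mass zero. Hence $\|VP-P\|_1\le2\epsilon$, and some realization of the samples has $\|VP_N-P\|_1\le2\epsilon$. For that realization,

$$\|(I-V)VP_N\|_1\le2\|VP_N-P\|_1+\|(I-V)P\|_1\le6\epsilon.\tag{12}$$

The same bound holds with $P_N$ replaced by its marginal $Q$ on $\Gamma$, which has at most $N$ atoms. Theorem 2(ii) gives $\tau(V)\le Ck^3$, and (8) follows from (6). ∎

### B.6 Proof of Corollary 8

Put $a=1/(d\Lambda N)$ and $\Gamma=a\mathbb Z^d$, and take $B_i=\lceil\Lambda N/a\rceil$. The parameter $\sum_i\log(2B_i+1)$ is within constant factors of $d\log(d\Lambda N)$. If it exceeds $\sqrt N$, take $\widehat V=I$. Otherwise, let $U$ be the uniform distribution on $[-a/2,a/2)^d$.

**Rounding the kernel.** Fix $V\in\mathcal K_\Lambda$. Let $V^\circ\in\mathcal V$ be the law of the following rounding of $s\sim V$: take the nearest lattice point if $|s|\le\Lambda N$, and take $0$ otherwise.

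Averaging $V$ over the grid intervals in one coordinate changes it in $L_1$ by at most $a^{-1}\int_{-a}^a\Lambda|u|\,du=\Lambda a$. These averaging operators are contractions, and the event $|s|>\Lambda N$ has probability at most $1/N$. Consequently,

$$\|V^\circ U-V\|_1\le3/N,\qquad\|UV-V\|_1\le1/N,\qquad\|UP-P\|\le2\Omega(V)+1/N.\tag{13}$$

**Selecting the kernel.** The seminorm $\|\mu\|'=\|U\mu\|$ comes from an invariant class of functions into $[0,1]$. Construct the measures $Q_\psi$ with this seminorm. By (13),

$$\|V^\circ P-P\|'\le3\Omega(V)+4/N,\qquad\|V^\circ(P_n-P)\|'\le\|V(P_n-P)\|+3/N .$$

Since $\|UQ_\psi-P\|\le\|Q_\psi-P\|'+\|UP-P\|$, Proposition 5 and (10) show that some $\psi$ satisfies

$$\mathbb E\|UQ_\psi-P\|\le Ck^2\tau(V^\circ)\big(\mathcal E_N(V)+1/N\big).\tag{14}$$

Select $\widetilde P$ from $P_n$ and the measures $UQ_\psi$ as in Section B.4, using the original seminorm. Then choose $\widehat V$ from $\{I\}\cup\{WU:W\in\mathcal V\}$ to minimize $\|\widehat VP_N-\widetilde P\|$. Inequality (11) holds for this family, and $\mathcal E_N(V^\circ U)\le\mathcal E_N(V)+3/N$. With Theorem 2(i), this proves (5) and (7).

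**Total variation.** Put $\epsilon=\mathcal E_N(V)$. We may assume $6\epsilon+12/N\le c_0k^{-8}$, since otherwise the bound (8) for this $V$ is trivial after enlarging $C$. As in (12), there is a distribution $Q$ on $\mathbb R^d$ with at most $N$ atoms such that $\|(I-V)VQ\|_1\le6\epsilon$.

Round the atoms of $Q$ to the lattice, obtaining $Q^\circ$. The definition of $\mathcal K_\Lambda$ and (13) give

$$\|VQ-V^\circ UQ^\circ\|_1\le4/N,\qquad\|(V-V^\circ)V\|_1\le4/N .$$

Convolution with $U$ preserves $\|\cdot\|_1$ on lattice measures. Hence

$$\|(I-V^\circ)V^\circ Q^\circ\|_1\le6\epsilon+12/N .$$

Theorem 2(ii) gives $\tau(V^\circ)\le Ck^3$. Using this in (14) proves (8). ∎

### B.7 Proof of Theorem 9

The candidates are the measures $WP_n$ with

$$W=\frac{I+s_1}2\cdots\frac{I+s_m}2,\qquad s_1,\dots,s_m\in\Gamma,\quad0\le m\le8\sqrt N .$$

Such products go back to Erdős and Rényi (1965). Give each candidate the weight $(m+1)+mD$. Select $\widetilde P$ by Lemma 15, and define $\widehat V$ as in Section 4.1. Inequalities (10) and (11) do not use commutativity, so the candidate with $m=0$ gives (5).

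Let $V$ attain $\mathcal E_N^*$, and put $\eta=(D^4\mathcal E_N^*)^{1/12}+(D^2/N)^{1/4}$. We may assume $\eta\le1$. Apply Lemma 13 with $t=\lceil D^3/\eta^8\rceil$. It gives $A=A_j$ with $h_A(V)\le4D/t$ and $\Omega(A)\le t\,\Omega(V)$. We have $\|sP-P\|\le2\Omega(A)+\|sA-A\|_1$ and $\Omega(V)\le\eta^{12}/D^4$. By (2),

$$\mathbb E_{s\sim V}\|sP-P\|\le2t\,\Omega(V)+4\sqrt{D/t}\le8\eta^4/D .$$

Call $s$ *good* if $\|sP-P\|\le\eta^3/D$. By Markov's inequality, the other elements have $V$-mass at most $8\eta$.

Start with $W=I$. As long as some good $s$ has $\|Ws-W\|_1>\eta$, replace $W$ by $W(I+s)/2$. The distributions $W$ and $Ws$ have the same entropy, so by Pinsker's inequality each step increases the entropy by at least $\eta^2/8$. The process therefore stops after $m\le8D/\eta^2\le8\sqrt N$ steps.

The final $W$ satisfies $\|WV-W\|_1\le17\eta$. By (1), it also satisfies $\Omega(W)\le m\eta^3/(2D)\le4\eta$. Thus

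$$\|WP_n-P\|\le\|V(P_n-P)\|+21\eta .$$

The selection penalty of this candidate is at most $CD/(\eta\sqrt N)\le C\eta$. Since $\mathcal E_N^*\le\eta$, the theorem follows from (10) and (11). ∎

### B.8 Proof of Theorem 10

Put $T=\lfloor\lambda/(6\log N)\rfloor$ and $M=3|S|^{TN}$. For large $C_1$, the hypothesis forces $N$ and $\lambda$ to be large and $T\ge4$. Write $S^j$ for the set of products of $j$ elements of $S$. These sets are symmetric and increasing in $j$, and $|S^j|\le e^{j\lambda}$.

**Construction.** Independently for $a=1,\dots,M$, let $V_a$ be the empirical distribution of $N^3$ independent uniform points of $S$. Put

$$P^{(a)}=\frac1T\sum_{t=1}^TV_a^t,\qquad E_a=\operatorname{supp}P^{(a)}\subset S^T .$$

Then $|E_a|\le TN^{3T}\le T|S|^{1/2}\le|S|/(2T)$. For $a\ne b$ and $g\in\Gamma$, Hoeffding's inequality, applied conditionally on $V_b$, gives

$$\mathbb P\{V_a(gE_b)>1/T\}\le e^{-N^3/(2T^2)}.$$

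Only $g\in S^{T+1}$ can give a nonzero value, so there are at most $e^{CTN\lambda}$ relevant triples $(a,b,g)$. Since $T^3\lambda\le\lambda^4\le N$, a union bound lets us fix the $V_a$ so that

$$V_a(gE_b)\le1/T\qquad\text{for all }a\ne b\text{ and all }g\in\Gamma.\tag{15}$$

Let $\mathcal F$ consist of the indicators of all the sets $gE_b$. This class is invariant.

**Proof of (i).** Let $P=P^{(a)}$ and use the vicinal function $V_a$. Both $V_aP_N$ and $P$ are mixtures of translates of $V_a$. By (15), they differ by at most $1/T$ on every set $gE_b$ with $b\ne a$.

On the sets $gE_a$, the bias is at most $1/T$, because $V_aP-P=(V_a^{T+1}-V_a)/T$. The fluctuation $\big(V_a(P_N-P)\big)(gE_a)$ is a centered average of independent $[0,1]$-valued variables, and it vanishes unless $g\in S^{2T+1}$. Its expected maximum absolute value is therefore at most $C\sqrt{T\lambda/N}\le C/T$. Hence

$$\mathcal E_N(V_a)\le C/T\le C\log N/\lambda .$$

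**Proof of (ii).** For $a\ne b$, we have $P^{(a)}(E_a)=1$ and $P^{(b)}(E_a)\le1/4$. So any output is at distance less than $3/8$ from at most one $P^{(a)}$. There are at most $|S|^{TN}$ possible sample sequences, each of probability at most one under every $P^{(a)}$. Therefore

$$\sum_{a=1}^M\mathbb P_a\{\|\widehat P-P^{(a)}\|<3/8\}\le|S|^{TN}=M/3 .$$

For some $a$, the error is thus at least $3/8$ with probability at least $2/3$, and its expectation is at least $1/4$. ∎
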